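# A Sharp Efficiency Threshold for Feedback Purification under Weak Measurements of Finitely Many Random Observables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an $n$-level system in which $k\ge2$ fixed observables are monitored continuously with efficiency $0<\eta<1$, in the presence of arbitrary unitary feedback. In the Dyson Brownian motion model of Gerbino, Le Doussal, Giachetti and De Luca, a new observable from the Gaussian unitary ensemble (GUE) is measured at every instant. There, any fixed imperfection keeps the stationary entropy within a constant of $\log n$, whatever the unitary dynamics. We determine how far this result extends to fixed observables. Two regimes appear, separated by
$$\eta_c=\Big(\frac{k-1}{k+1}\Big)^2 .$$
For $\eta>\eta_c$ and every irreducible family of observables, we construct a time-independent feedback whose long-time entropy is bounded independently of $n$. For $\eta<\eta_c$ and independent GUE observables, we prove that, with probability exponentially close to one, no feedback lowers the mean entropy of the maximally mixed state by more than a constant. In this second regime we also find the exact exponent of the best mean fidelity with a pure state. The lower bound follows from an uncertainty relation for the quantum Fisher information of GUE matrices, valid simultaneously for all states of rank at most a small multiple of $n$.

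## 1. Introduction

Weak measurements extract entropy from a quantum system, but in a chaotic system they do so slowly [2,3]. Random-matrix models make this quantitative, and their purification dynamics is by now known in detail [1,4–6]. Ref. [1] also considered imperfect measurements, in which a dephasing term of relative strength $x$ accompanies the monitoring. The large-$n$ stationary entropy found there is
$$\langle S_1\rangle=\log n+1-\Big(1+\frac x2\Big)\log\Big(1+\frac2x\Big).\tag{1}$$
Thus any $x>0$ leaves the system almost maximally mixed, and no transition occurs. The unitary dynamics drops out of that model, so the conclusion holds even for a Hamiltonian adapted to the measurement record. The price is that the noise explores all $n^2$ Hermitian directions. It is natural to ask how many observables are really needed.

This is a question about feedback purification [7,8]. For inefficient detectors, optimal protocols have been studied for a qubit with one observable [9,10], and three observables were treated in [11]. More recently, Ref. [12] bounded the late-time decay rate of the impurity for a single observable in any dimension, and Ref. [13] obtained a finite-efficiency floor under complete Pauli monitoring. To our knowledge, no threshold was known for a fixed number of observables as $n\to\infty$.

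In this paper we find this threshold. An entropy within a constant of $\log n$, under every feedback, is guaranteed by $k\geq 2$ independent GUE observables if and only if
$$k>R:=\frac{\sqrt{1+x}+1}{\sqrt{1+x}-1},\tag{2}$$
where $R\simeq4/x$ at small $x$. No irreducible family with $2\le k\le R$ guarantees it. Random observables are therefore extremal for this problem, much as random unitaries are for quantum expanders [14].

Several ingredients come from earlier work. Our protocol is a Wiseman–Milburn feedback [15], a tool applied to state stabilization in [16]. It is built on the block-tridiagonal form of a family of operators (see [17]), and its threshold is that of a biased walk on a tree [18]. The lower bound uses the purification formula for the Fisher information [19] and the strong convergence of GUE matrices [20], in the quantitative form of [21].

## 2. Preliminaries on Feedback and Trajectories

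Let $O_1,\dots,O_k$ be Hermitian $n\times n$ matrices. Under a reference measure, with average $\langle\cdot\rangle_0$, the records $Y_1,\dots,Y_k$ are independent standard Wiener processes. Their filtration may contain additional randomness.

A *protocol* is any progressively measurable unitary process $U_t$. It may depend on the observables and on the whole past record. This includes arbitrary Hamiltonians, instantaneous pulses and feedback proportional to the current. It excludes ancillas and additional dissipation.

In the frame that moves with the control, the observables are $O_a(t)=U_t^\dagger O_aU_t$. The unnormalized state obeys
$$d\tilde\rho=\sum_a\mathcal D_{O_a(t)}[\tilde\rho]\,dt+\sqrt\eta\sum_a\{O_a(t),\tilde\rho\}\,dY_a,\qquad\tilde\rho_0=\rho_0,\tag{3}$$
where $\mathcal D_O[\rho]=O\rho O-\frac12\{O^2,\rho\}$. This linear equation has bounded coefficients, so it has a unique solution with finite moments, and $\operatorname{tr}\tilde\rho_t$ is a martingale [22]. The conditional state and the Born average are
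$$\rho_t=\tilde\rho_t/\operatorname{tr}\tilde\rho_t,\qquad\langle f\rangle=\langle f\operatorname{tr}\tilde\rho_t\rangle_0 .$$

If $\rho_0>0$, then $\tilde\rho_t>0$ at all times. To see this, let $K_t$ be the invertible solution of $dK=\sum_a(\sqrt\eta\,O_a(t)dY_a-\frac12O_a(t)^2dt)K$ with $K_0=\mathbb 1$. Then $K^{-1}\tilde\rho(K^\dagger)^{-1}$ solves a linear ordinary differential equation whose right-hand side is a positive map. Hence $\tilde\rho_t\ge K_t\rho_0K_t^\dagger$.

The mean state in the laboratory frame is $\bar\rho_t=\langle U_t\rho_tU_t^\dagger\rangle$. We write $\|\cdot\|_q$ for the Schatten norms and $\|\cdot\|=\|\cdot\|_\infty$. The von Neumann entropy is $S_1$, and the Rényi entropies are $S_q=\frac q{1-q}\log\|\rho\|_q$. Concavity of $S_1$ and Jensen's inequality give, for $q>1$,
$$S_1(\bar\rho_t)\ \ge\ \langle S_1(\rho_t)\rangle\ \ge\ \langle S_q(\rho_t)\rangle\ \ge\ \frac q{1-q}\log\langle\|\rho_t\|_q\rangle .\tag{4}$$

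## 3. The Model

We fix $k\ge2$ and $0<\eta<1$. The stochastic Schrödinger equation of Ref. [1] corresponds to $\eta=1/(1+x)$, in time units where $(1+x)\Gamma=1$. Its GUE noise is recovered when the $\sqrt n\,O_a$ form an orthonormal basis of the Hermitian matrices, so that $k=n^2$.

Here $k$ stays fixed. We consider two classes of observables:

- *Irreducible* families, which have no nontrivial common invariant subspace.
- Independent *GUE* matrices, with density proportional to $e^{-\frac n2\operatorname{tr}O^2}$, drawn once and for all.

GUE families are almost surely irreducible, because $O_1$ has simple spectrum and $O_2$ has no zero entry in its eigenbasis. We set
$$R=\frac{1+\sqrt\eta}{1-\sqrt\eta},\qquad\theta=\frac{\log R}{\log k}.$$
This $R$ agrees with Eq. (2), and $\eta>\eta_c\iff R>k\iff\theta>1$. In the statements below, the positive constants $c,C$ depend only on $k$, $\eta$ and, where it appears, $p$.

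**Theorem 1 (construction).** *Let $O_1,\dots,O_k$ be irreducible, $n\geq 3$, and let $\psi$ be a unit vector. There is a time-independent Wiseman–Milburn feedback, with gains $\|G_a\|\le2\|O_a\|$ and Hamiltonian $\|H\|\le C\sum_a\|O_a\|^2$, under which $\bar\rho_t$ converges from every initial state to a state $\pi$ with the following properties.*

*(a) If $\eta>\eta_c$, then $\langle\psi|\pi|\psi\rangle\ge1-k/R$ and*
$$S_1(\pi)\le S_*:=\log\frac R{R-k}+\frac{k\log R}{R-k}.$$

*(b) If $\eta=\eta_c$, then $S_1(\pi)\le\frac12\log n+C\log\log n$.*

*(c) If $\eta<\eta_c$, then $\langle\psi|\pi|\psi\rangle\ge c\,n^{\theta-1}$.*

**Theorem 2 (lower bound).** *Let $\eta<\eta_c$ and $1<p<1/\theta$. With probability at least $1-Ce^{-cn}$, GUE observables satisfy*
$$\langle\|\rho_t\|_p\rangle\le C\,n^{1/p-1}+e^{-ct}\|\rho_0\|_p\tag{5}$$
*simultaneously for all protocols, initial states and times. In particular, if $\rho_0=\mathbb 1/n$, then $\langle S_1(\rho_t)\rangle\ge\langle S_p(\rho_t)\rangle\ge\log n-C$.*

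By Eq. (4), these two theorems prove the criterion (2). The next one shows that purification above the threshold can be fast.

**Theorem 3 (time scale).** *Let $\eta>\eta_c$ and $\rho_0=\mathbb 1/n$. With probability at least $1-Ce^{-cn}$ over GUE observables, some protocol achieves $\langle S_1(\rho_t)\rangle\le S_*+Cn^{-1}\log n$ for all $t\ge C\log n$, while every protocol obeys $\langle S_1(\rho_t)\rangle\ge\log n-36kt$.*

The protocol in Theorem 3 uses random pulses whose frequency may depend on $n$.

## 4. The $n=2$ Case

The ratio $R$ already appears for a qubit. Suppose that the control keeps one traceless observable off-diagonal in the eigenbasis of $\rho$. Then the difference $z=\lambda_1-\lambda_2$ of the eigenvalues evolves deterministically:
$$\dot z=2|O_{12}|^2\Big(\frac\eta z-z\Big).$$
The first term is Dyson's level repulsion and the second is dephasing. They balance at the known value $z=\sqrt\eta$ [10], that is, at $\lambda_1/\lambda_2=R$.

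This suggests the following picture. Feedback can sustain a population ratio $R$ across each coupling. Starting from one vector, $k$ observables reach at most $k^j$ new directions at step $j$. The total weight $\sum_j(k/R)^j$ is finite exactly when $R>k$. Section 6 turns this picture into an exact stationary state. Sections 5, 7 and 8 show that, for GUE observables, no other strategy has a lower threshold.

## 5. Dynamics of the Spectrum

### 5.1. Evolution of the Moments

Assume $\tilde\rho>0$, with eigenvalues $\lambda_\alpha$, and set $w_{\alpha\beta}=\sum_a|O_a(t)_{\alpha\beta}|^2$ in its eigenbasis. For $p>1$ let $T=\operatorname{tr}\tilde\rho^{\,p}$. The second derivative of $T$ in a Hermitian direction $X$ is [23]
$$p\sum_{\alpha,\beta}\frac{\lambda_\alpha^{p-1}-\lambda_\beta^{p-1}}{\lambda_\alpha-\lambda_\beta}|X_{\alpha\beta}|^2 .$$
Quotients at equal arguments are understood as limits. The dephasing term contributes $p\sum w_{\alpha\beta}\lambda_\alpha^{p-1}(\lambda_\beta-\lambda_\alpha)\,dt$. After symmetrization, Itô's formula gives
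$$dT=b\,dt+2p\sqrt\eta\sum_a\operatorname{tr}\big(\tilde\rho^{\,p}O_a(t)\big)dY_a,\qquad b=\frac p2\sum_{\alpha,\beta}w_{\alpha\beta}\,\phi_p(\lambda_\alpha,\lambda_\beta),\tag{6}$$
where
$$\phi_p(\lambda,\mu)=\frac{\lambda^{p-1}-\mu^{p-1}}{\lambda-\mu}\Big[\eta(\lambda+\mu)^2-(\lambda-\mu)^2\Big].$$

The norm $\|\tilde\rho\|_p=T^{1/p}$ is convenient because it is homogeneous of degree one, so that $\langle\|\rho_t\|_p\rangle=\langle\|\tilde\rho_t\|_p\rangle_0$. Since $T^{1/p}$ is concave in $T$,
$$\text{drift of }\|\tilde\rho\|_p\ \le\ \frac bp\,\|\tilde\rho\|_p^{1-p}.\tag{7}$$
Its noise coefficients are at most $2\|O_a\|\,\|\tilde\rho\|_p$ in absolute value, so the noise is a true martingale.

### 5.2. Reduction to the Fisher Information

For $\sigma\ge0$ with eigenvalues $\sigma_\alpha$, we take matrix elements in its eigenbasis and define
$$I(\sigma)=\frac12\sum_{a,\alpha,\beta}|(O_a)_{\alpha\beta}|^2\frac{(\sigma_\alpha-\sigma_\beta)^2}{\sigma_\alpha+\sigma_\beta},\qquad M(\sigma)=\sum_a\operatorname{tr}\sigma O_a^2,\qquad\mathcal E_r=I-r^2M .$$
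Terms with $\sigma_\alpha=\sigma_\beta=0$ are zero. For a state, $4I$ is the sum of the quantum Fisher informations of the $k$ observables. The following inequality is proved in Appendix A.

**Lemma 4.** *For $p>1$ set $r=(R^p-1)/(R^p+1)$. There is $\kappa=\kappa(p,\eta)>0$ such that, for all $\lambda,\mu>0$,*
$$\phi_p(\lambda,\mu)\le\kappa\Big[r^2(\lambda^p+\mu^p)-\frac{(\lambda^p-\mu^p)^2}{\lambda^p+\mu^p}\Big].$$

Inserting it in Eq. (6), we obtain
$$b\le-p\kappa\,\mathcal E_r(\sigma),\qquad\sigma=U_t\tilde\rho^{\,p}U_t^\dagger .\tag{8}$$
The protocol now enters only through the eigenbasis of $\sigma$. It therefore suffices to bound $\mathcal E_r$ from below in every basis.

## 6. Stationary State under Markovian Feedback

### 6.1. Krylov Levels

Define $\mathcal K_0=\mathbb C\psi$ and $\mathcal K_{j+1}=\mathcal K_j+\sum_aO_a\mathcal K_j$. By irreducibility, these spaces grow strictly until $\mathcal K_J=\mathbb C^n$. Let $V_0=\mathcal K_0$ and $V_j=\mathcal K_j\ominus\mathcal K_{j-1}$, with projectors $P_j$ and dimensions $d_j$.

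Hermiticity gives $P_lO_aP_j=0$ for $|l-j|>1$. Moreover $V_{j+1}=\sum_aP_{j+1}O_aV_j$, so
$$d_0=1,\qquad d_{j+1}\le k\,d_j .\tag{9}$$
We introduce
$$N=\sum_jjP_j,\qquad G_a=i[O_a,N],\qquad\pi=R^{-N}/Z=\sum_j\pi_jP_j,\qquad Z=\sum_jd_jR^{-j}.$$
The matrix $G_a$ has two nonzero block diagonals, each of norm at most $\|O_a\|$. The protocol is
$$dU=\Big[-iH\,dt-\sum_a\big(iG_a\,dY_a+\tfrac12G_a^2\,dt\big)\Big]U,\qquad U_0=\mathbb 1,$$
with $H$ to be chosen below. Applying Itô's formula to $U\tilde\rho U^\dagger$ and averaging gives the feedback master equation [15]:
$$\frac{d\bar\rho}{dt}=\mathcal L\bar\rho=-i[H,\bar\rho]+\mathcal L_0\bar\rho,\qquad\mathcal L_0=\sum_a\Big(\mathcal D_{O_a}+\mathcal D_{G_a}-i\sqrt\eta\,[G_a,\{O_a,\cdot\}]\Big).$$

### 6.2. Exact Stationary Solution

Let $X=\sum_jX_jP_j$ with scalar $X_j$. Using $P_lG_aP_m=-i(l-m)P_lO_aP_m$, we find
$$P_l(\mathcal L_0X)P_j=\sum_mc_{lmj}\sum_aP_lO_aP_mO_aP_j,$$
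with
$$c_{lmj}=\big[1-(l-m)(m-j)\big]\Big(X_m-\frac{X_l+X_j}2\Big)-\sqrt\eta\,\big[(l-m)(X_m+X_j)-(m-j)(X_l+X_m)\big].$$
On the diagonal blocks, $c_{jjj}=0$ and
$$c_{j,j\pm1,j}=2(1\pm\sqrt\eta)X_{j\pm1}-2(1\mp\sqrt\eta)X_j .\tag{10}$$
Both expressions vanish for $X=\pi$. The off-diagonal blocks are cancelled by the Hermitian matrix
$$H=\sum_{l\ne j}\frac{P_l(\mathcal L_0\pi)P_j}{i(\pi_j-\pi_l)},$$
so that $\mathcal L\pi=0$. For $X=\pi$, the ratios $c_{lmj}/(\pi_j-\pi_l)$ depend only on $\eta$, $l-m$ and $m-j$. Since $H$ has at most four nonzero block diagonals, $\|H\|\le C\sum_a\|O_a\|^2$.

Convergence follows by a standard argument [24]. The generator $\mathcal L$ has Lindblad form, with jump operators $\Lambda=\sqrt{1-\eta}\,O_a$ and $\Lambda=\sqrt\eta\,O_a-iG_a$. Suppose that the adjoint satisfies $\mathcal L^*Q=i\omega Q$ with $\omega$ real. Then
$$\mathcal L^*(Q^\dagger Q)=\sum_\Lambda[\Lambda,Q]^\dagger[\Lambda,Q].$$
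Taking the trace against $\pi>0$ gives $[O_a,Q]=0$ for all $a$, so $Q$ is a scalar by irreducibility. The semigroup is bounded, which excludes Jordan blocks on the imaginary axis. Hence $\bar\rho_t\to\pi$.

### 6.3. Entropy of the Stationary State

Set $\nu_j=d_j\pi_j$ and $\bar j=\sum_jj\nu_j$. Then $\langle\psi|\pi|\psi\rangle=1/Z$ and $S_1(\pi)=\log Z+\bar j\log R$. By Eq. (9), $\nu_{j+1}\le(k/R)\nu_j$.

For $R>k$, we have $Z\le R/(R-k)$. Also $\bar j\le(k/R)(\bar j+1)$, so $\bar j\le k/(R-k)$. This proves (a).

For $R\le k$, put $j_0=\lceil\log_kn\rceil$. Then
$$Z\le\sum_{j\le j_0}(k/R)^j+nR^{-j_0}.$$
When $R<k$ this is at most $Cn^{1-\theta}$, which proves (c).

When $R=k$, the same bound gives $Z\le j_0+2$, and $\nu_j$ is nonincreasing. Put $j_1=\lceil\log_k(n\log n)\rceil$. Monotonicity gives $\sum_{j\le j_1}j\nu_j\le j_1/2$, while $\sum_{j>j_1}j\nu_j\le nj_1k^{-j_1}\le C$. This proves (b) and completes the proof of Theorem 1. ∎

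### 6.4. Finite Time Dynamics

We now prove Theorem 3. Fix $\psi$ independently of the GUE matrices, and let $W_j=\sum_a\|P_{j+1}O_aP_j\|_2^2$. Appendix B shows that, with probability at least $1-Ce^{-cn}$,
$$J\le1+\log_kn,\qquad W_j\ge d_{j+1}/4\quad(0\le j<J).\tag{11}$$

We supplement the feedback with independent Haar pulses from $\prod_jU(V_j)$, applied at times $h,2h,\dots$. On the mean state, each pulse acts as the projection $\Pi X=\sum_j\operatorname{tr}(P_jX)P_j/d_j$. For fixed $t_0$ and $h=t_0/m$ with $m\to\infty$,
$$\bar\rho_{t_0}=(\Pi e^{h\mathcal L})^m\rho_0\longrightarrow e^{t_0\Pi\mathcal L\Pi}\rho_0 .$$
The Hamiltonian does not contribute to $\Pi\mathcal L\Pi$. By Eq. (10), the limit is a birth–death chain for the level populations, reversible with respect to $\nu$, with rates
$$q_{j\to j+1}=2(1-\sqrt\eta)\frac{W_j}{d_j},\qquad q_{j+1\to j}=2(1+\sqrt\eta)\frac{W_j}{d_{j+1}}\ge\frac12 .$$

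Let $\xi=\sqrt{k/R}<1$. For any function $f$ on the levels,
$$\sqrt{\nu_j}\,|f_j-f_0|\le\sum_{1\le i\le j}\xi^{j-i}\sqrt{\nu_i}\,|f_i-f_{i-1}| .$$
Young's convolution inequality then gives
$$\operatorname{Var}_\nu f\le\frac2{(1-\xi)^2}\sum_{i\ge1}\nu_i\,q_{i\to i-1}(f_i-f_{i-1})^2 .$$
The spectral gap is thus at least $(1-\xi)^2/2$. Since $\min_j\nu_j\ge R^{-J}/Z\ge n^{-C}$, the chain is within $1/n$ of $\nu$ in $\ell^1$ at a time $t_0=C\log n$.

For $h$ small enough, therefore, $\|\bar\rho_{t_0}-\pi\|_1\le2/n$. This bound persists at later times, because $e^{t\mathcal L}$ and $\Pi$ are channels that fix $\pi$. Fannes' inequality [25] and Eq. (4) give the first claim.

For the second claim, we use the event $\max_a\|O_a\|\le3$, which also has probability at least $1-Ce^{-cn}$. Since $\phi_2(\lambda,\mu)\le2(\lambda^2+\mu^2)$, Eq. (6) with $p=2$ gives $b\le36kT$. By Eq. (7), $\langle\|\rho_t\|_2\rangle\le e^{18kt}n^{-1/2}$, and Eq. (4) concludes the proof. ∎

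## 7. An Uncertainty Relation for the GUE

**Proposition 5.** *Let $0<r<\frac{k-1}{k+1}$ and $g=2r[(k-1)-r(k+1)]>0$. There are $c,C>0$ and $0<\delta<1$, depending only on $k$ and $r$, with the following property. With probability at least $1-Ce^{-cn}$, GUE observables satisfy $\max_a\|O_a\|\le3$ and*
$$\mathcal E_r(\sigma)\ge\frac g2\operatorname{tr}\sigma\qquad\text{for all }\sigma\ge0\text{ of rank at most }\delta n .$$

The difficulty is that $\sigma$ may depend on the observables. We first rewrite $\mathcal E_r$ as a quadratic form and bound that form in the free limit. We then make the bound uniform, first for nearly flat spectra and finally for all spectra.

### 7.1. Equivalent Formulation

Let $\sigma$ have rank $m$. Write $\sigma=\Psi\Psi^\dagger$ with $\Psi=V\Sigma^{1/2}$, where $V$ is the $n\times m$ isometry of eigenvectors and $\Sigma>0$ is diagonal. Define the Hermitian $m\times m$ matrices
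$$(A_a)_{\alpha\beta}=\frac{2\sqrt{\sigma_\alpha\sigma_\beta}}{\sigma_\alpha+\sigma_\beta}(O_a)_{\alpha\beta},\qquad\text{that is,}\qquad A_a=2\int_0^\infty\Sigma^{1/2}e^{-u\Sigma}\,V^\dagger O_aV\,\Sigma^{1/2}e^{-u\Sigma}\,du .$$
The integral is a unital positive map of $O_a$, so $\|A_a\|\le\|O_a\|$.

In the eigenbasis, the entries of $O_a\Psi-\Psi A_a$ are $(O_a)_{\alpha\beta}\sqrt{\sigma_\beta}\,(\sigma_\beta-\sigma_\alpha)/(\sigma_\alpha+\sigma_\beta)$. Summing their squared moduli and symmetrizing gives $I(\sigma)$, as in [19]. Thus
$$\mathcal E_r(\sigma)=\mathcal Q(O,A,\Psi):=\sum_a\Big(\|O_a\Psi-\Psi A_a\|_2^2-r^2\|O_a\Psi\|_2^2\Big).\tag{12}$$
Regarding $\Psi$ as a vector of $\mathbb C^n\otimes\mathbb C^m$, we recognize $\mathcal Q$ as the quadratic form of
$$\mathcal P_A(O)=\sum_a\Big[(O_a\otimes\mathbb 1-\mathbb 1\otimes A_a^{\mathsf T})^2-r^2O_a^2\otimes\mathbb 1\Big].$$
From now on, $A$ denotes any Hermitian tuple with $\max_a\|A_a\|\le3$.

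### 7.2. The Free Limit

A free semicircular family is realized on the full Fock space as $s_a=\ell_a+\ell_a^*$. Here $\ell_a^*\ell_a=1$, $\sum_a\ell_a\ell_a^*\le1$ and $\|s_a\|=2$. Omitting tensor products, we set
$$F_a=(1-r)\ell_a+(1+r)\ell_a^*-A_a^{\mathsf T}.$$
The matrices $A_a^{\mathsf T}$ commute with $\ell_a$ and $\ell_a^*$, so expanding the squares gives
$$(s_a-A_a^{\mathsf T})^2-r^2s_a^2=F_a^*F_a+2r(1-r)-2r(1+r)\,\ell_a\ell_a^* .$$
Summing over $a$, we obtain
$$\mathcal P_A(s)\ge2r\big[k(1-r)-(1+r)\big]=g .\tag{13}$$
This identity is the origin of the constant $(k-1)/(k+1)$. We also have $\mathcal P_A(s)\le25k$.

To return to finite $n$ we use Theorem 1.1 of Ref. [21]. Let $0<\varepsilon\le1$, and let $\mathcal P$ be a noncommutative polynomial with matrix coefficients of dimension at most $e^{c_0n\varepsilon^2}$. Then independent GUE (or GOE) matrices satisfy
$$\mathbb P\big[\|\mathcal P(O)\|\ge(1+\varepsilon)\|\mathcal P(s)\|\big]\le\frac n{c_0\varepsilon}e^{-c_0n\varepsilon^2},$$
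where $c_0>0$ depends only on $k$ and the degree.

We apply this to $25k-\mathcal P_A$, with $\varepsilon=g/(200k)$. For $n$ large, uniformly in $m\le n$ and in the deterministic tuple $A$, the closed set
$$\mathcal G_A=\Big\{O:\ \max_a\|O_a\|\le3,\quad\mathcal P_A(O)\ge\tfrac78g\Big\}$$
therefore has probability at least $1/2$.

### 7.3. Nearly Flat Spectra

Fix
$$L=\frac{144k}g,\qquad\varepsilon_1=\frac{g\,e^{-L/2}}{144\sqrt k},\qquad\varepsilon_2=\frac g{96k}.$$
Call $\sigma$ *flat* if its nonzero eigenvalues differ by a factor of at most $e^L$. A flat state of rank $m$ has $\|\Psi\|_2=1$ and $\|\Psi\|\le e^{L/2}/\sqrt m$.

For tuples $O,O',A,A'$ whose entries all have operator norm at most $3$, Eq. (12) gives
$$\begin{aligned}|\mathcal Q(O,A,\Psi)-\mathcal Q(O',A',\Psi)|&\le\sum_a\Big(18\|(O_a-O_a')\Psi\|_2+12\|A_a-A_a'\|\Big)\\&\le\frac{18\sqrt k\,e^{L/2}}{\sqrt m}\,d(O,O')+12k\max_a\|A_a-A_a'\|,\end{aligned}\tag{14}$$
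where $d(O,O')^2=\sum_a\|O_a-O_a'\|_2^2$. The factor $m^{-1/2}$ is what allows ranks proportional to $n$.

The tuple $\sqrt n\,O$ is a standard Gaussian vector for the metric $d$. Gaussian isoperimetry [26] gives, for each fixed $A'$,
$$\mathbb P\big[d(O,\mathcal G_{A'})>\varepsilon_1\sqrt m\big]\le e^{-\varepsilon_1^2nm/2}.\tag{15}$$
The tuples $A$ form a ball of radius $3$ in a real normed space of dimension $km^2$. This ball has an $\varepsilon_2$-net with at most $(1+6/\varepsilon_2)^{km^2}$ points. Choose $\delta<1$ so that $k\delta\log(1+6/\varepsilon_2)\le\varepsilon_1^2/4$. The union of the events (15), over the nets and over $1\le m\le\delta n$, then has probability at most
$$\sum_{m\ge1}e^{-\varepsilon_1^2nm/4}\le Ce^{-cn}.$$

We work outside this union and on the event $\max_a\|O_a\|\le3$. Given a flat state of rank $m\le\delta n$, form $A$ and $\Psi$ as in Section 7.1. Choose a net point $A'$ within $\varepsilon_2$ of $A$, and $O'\in\mathcal G_{A'}$ within $\varepsilon_1\sqrt m$ of $O$. Then $\mathcal Q(O',A',\Psi)\ge7g/8$, and each of the two error terms in Eq. (14) is at most $g/8$. By homogeneity,
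$$\mathcal E_r(\sigma)\ge\tfrac58g\operatorname{tr}\sigma\qquad\text{for all flat }\sigma\text{ of rank at most }\delta n .\tag{16}$$

### 7.4. General Spectra

Let $\sigma$ have rank at most $\delta n$, and write $w_{\alpha\beta}=\sum_a|(O_a)_{\alpha\beta}|^2$ in its eigenbasis. Then
$$\mathcal E_r(\sigma)=(1-r^2)M(\sigma)-\sum_{\alpha,\beta}w_{\alpha\beta}\frac{2\sigma_\alpha\sigma_\beta}{\sigma_\alpha+\sigma_\beta}.$$
Cut the logarithms of the nonzero eigenvalues into windows $[u+jL,u+(j+1)L)$, with $u$ uniform in $[0,L]$. This decomposes $\sigma$ into flat pieces $\sigma^{(j)}$. Since $M$ is linear,
$$\mathcal E_r(\sigma)=\sum_j\mathcal E_r(\sigma^{(j)})-\sum_{\alpha,\beta\text{ in different windows}}w_{\alpha\beta}\frac{2\sigma_\alpha\sigma_\beta}{\sigma_\alpha+\sigma_\beta}.$$

Two eigenvalues lie in different windows with probability at most $|\log(\sigma_\alpha/\sigma_\beta)|/L$. The harmonic mean is at most the logarithmic mean, so the average over $u$ of the last sum is at most
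$$\frac1L\sum_{\alpha,\beta}w_{\alpha\beta}|\sigma_\alpha-\sigma_\beta|\le\frac{2M(\sigma)}L\le\frac{18k}L\operatorname{tr}\sigma=\frac g8\operatorname{tr}\sigma .$$
Together with Eq. (16), this proves Proposition 5. ∎

## 8. Entropies for Arbitrary Feedback

### 8.1. Proof of the Lower Bound

Let $1<p<1/\theta$. Then $R^p<k$, so the parameter $r$ of Lemma 4 satisfies $r<(k-1)/(k+1)$. We work on the event of Proposition 5, which does not depend on the protocol, and first assume $\rho_0>0$.

Order the eigenvalues of $\sigma=U_t\tilde\rho^{\,p}U_t^\dagger$ decreasingly. Let $\sigma'$ retain the largest $m=\lfloor\delta n\rfloor$ of them. Each discarded eigenvalue is at most
$$\sigma_{m+1}\le\Big(\frac{\operatorname{tr}\tilde\rho}{\delta n}\Big)^p .$$
The partial derivatives of the kernel $(u-v)^2/(u+v)-r^2(u+v)$ lie in $[-4,1]$, and $\sum_{\alpha,\beta}w_{\alpha\beta}\le9kn$. Therefore
$$\mathcal E_r(\sigma)\ge\mathcal E_r(\sigma')-36kn\,\sigma_{m+1}\ge\frac g2\,T-C\,n^{1-p}(\operatorname{tr}\tilde\rho)^p .$$

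We insert this in Eqs. (8) and (7), and use $\|\tilde\rho\|_p\ge n^{1/p-1}\operatorname{tr}\tilde\rho$ in the error term. This gives
$$\text{drift of }\|\tilde\rho\|_p\ \le\ -\frac{\kappa g}2\|\tilde\rho\|_p+C\,n^{1/p-1}\operatorname{tr}\tilde\rho .$$
Since $\langle\operatorname{tr}\tilde\rho_t\rangle_0=1$, multiplying by $e^{\kappa gt/2}$, averaging and integrating gives Eq. (5).

For singular $\rho_0$, we solve Eq. (3) with the same process $U_t$ and the initial state $(1-\epsilon)\rho_0+\epsilon\mathbb 1/n$, and let $\epsilon\to0$ by linearity. The entropy bound follows from Eq. (4). This proves Theorem 2. ∎

### 8.2. Exact Exponents below the Threshold

The construction and the lower bound also match away from $\eta_c$.

**Corollary 6.** *Let $\eta<\eta_c$, $\rho_0=\mathbb 1/n$ and $1<q\le\infty$. For GUE observables, in probability as $n\to\infty$,*
$$\frac1{\log n}\log\sup_{U,\,t}\langle\|\rho_t\|_q\rangle\longrightarrow\max\Big\{\frac1q,\theta\Big\}-1 .$$
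*Likewise, for a unit vector $\psi$, the best mean fidelity $\sup_{U,t}\langle\psi|\bar\rho_t|\psi\rangle$ is $n^{\theta-1+o(1)}$.*

*Proof.* We always have $\|\rho\|_q\ge n^{1/q-1}$ and $\langle\|\rho_t\|_q\rangle\ge\langle\psi|\bar\rho_t|\psi\rangle$. Theorem 1(c) then gives the lower bounds. For the upper bounds, apply Theorem 2 with $p=q$ if $q<1/\theta$. Otherwise use $\|\rho\|_q\le\|\rho\|_p$ and let $p\uparrow1/\theta$. ∎

For finite $q$, the Rényi entropy defined by the right-hand side of Eq. (4) thus has its own threshold,
$$\eta_q=\tanh^2\Big(\frac{\log k}{2q}\Big),$$
above which feedback can reduce its leading coefficient. In particular $\eta_2<\eta_c$. A calculation with $q=2$ would place the von Neumann transition at the wrong efficiency.

## 9. Conclusions

We have determined how far the almost maximal entropy of Eq. (1) extends to finitely many observables. In the variable of Ref. [1], the critical imperfection is
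$$x_c=\frac{4k}{(k-1)^2}.$$
For $x>x_c$, independent GUE observables resist every unitary feedback. For $0<x<x_c$, every irreducible family can be cooled to bounded entropy. Since $x_c\to0$ as $k\to\infty$, this agrees with the absence of a transition in the Dyson Brownian motion model. At finite $k$ the threshold is nontrivial: $\eta_c=1/9$ for two observables and $\eta_c=1/4$ for three.

The threshold is the same for the Gaussian orthogonal ensemble. Such families are almost surely irreducible, the theorem of Ref. [21] covers them, and the only change in Section 7 is a factor of two in the exponent of Eq. (15), with $\delta$ halved accordingly.

The transition proved here concerns the optimally controlled system, with no locality constraint on the control. For $\eta\ge\eta_c$ we make no claim about the dynamics without feedback. At $\eta=\eta_c$ we have only the upper bound of Theorem 1(b), and it would be interesting to know whether its coefficient $1/2$ is optimal. The best constant in the purification time of Theorem 3 also remains open.

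## Appendix A. Proof of Lemma 4

Both sides are symmetric and homogeneous of degree $p$, so we may take $\lambda=e^y$ and $\mu=e^{-y}$ with $y\ge0$. Put $y_0=\frac12\log R$, so that $\sqrt\eta=\tanh y_0$ and $r=\tanh py_0$. Let $B(y)$ be the bracket on the right-hand side of the lemma. Then
$$\phi_p=\frac{4\sinh((p-1)y)}{\sinh y}\,\frac{\sinh(y_0-y)\sinh(y_0+y)}{\cosh^2y_0},\qquad B=\frac{2\sinh(p(y_0-y))\sinh(p(y_0+y))}{\cosh(py)\cosh^2(py_0)} .$$
The ratio $\mathcal R=\phi_p/B$ extends to a positive continuous function, and $B$ has the sign of $y_0-y$. It is enough to show that $\mathcal R$ is nondecreasing, because then $\phi_p\le\mathcal R(y_0)B$ on both sides of $y_0$.

Define the smooth even function $\omega(u)=\log(\sinh pu/\sinh u)$. Up to a positive constant,
$$\mathcal R(y)=\Big[\frac{\tanh py}{\tanh y}+\frac{\tanh py}{\tanh((p-1)y)}\Big]^{-1}\exp\big[2\omega(y)-\omega(y+y_0)-\omega(y-y_0)\big].$$
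We show that both factors are nondecreasing.

For the first factor, note that $\partial_y\log\tanh(cy)=2c/\sinh(2cy)$ decreases with $c>0$. Hence both terms in the square bracket decrease with $y$.

For the second factor, set $\chi(u)=u^3\cosh u/\sinh^3u$. For $u>0$,
$$\omega'''(u)=\frac2{u^3}\big[\chi(pu)-\chi(u)\big],\qquad\frac{\chi'(u)}{\chi(u)}=-\frac{z(\cosh z+2)-3\sinh z}{z\sinh u\cosh u},\qquad z=2u .$$
The numerator equals $\sum_{j\ge1}(2j-2)z^{2j+1}/(2j+1)!\ge0$. So $\chi$ decreases, and the odd function $\omega'$ is concave on $[0,\infty)$.

If $y\ge y_0$, concavity gives $\omega'(y+y_0)+\omega'(y-y_0)\le2\omega'(y)$. If $y<y_0$, we use that a concave function vanishing at zero is subadditive:
$$\omega'(y_0+y)-\omega'(y_0-y)\le\omega'(2y)\le2\omega'(y).$$
In both cases the exponent has nonnegative derivative. ∎

## Appendix B. Krylov Levels of GUE Matrices

We prove Eq. (11). Let $D_j=\dim\mathcal K_j$ and $\mathcal K_{-1}=\{0\}$. The restrictions of the $O_a$ to $\mathcal K_{j-1}$ determine $\mathcal K_j$. Conditionally on these restrictions, the compressions of the $O_a$ to $\mathcal K_{j-1}^\perp$ are independent GUE matrices with entry variance $1/n$. This follows by induction from unitary invariance and the independence of matrix blocks.

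For $j<J$, the $k$ blocks mapping $V_j$ to $\mathcal K_j^\perp$ therefore form an $(n-D_j)\times kd_j$ matrix of independent complex Gaussians of variance $1/n$. Its range is $V_{j+1}$ and its squared Hilbert–Schmidt norm is $W_j$. Almost surely,
$$d_{j+1}=\min(kd_j,\,n-D_j).$$
Hence $d_j=k^j$ for $j<J$, which gives $J\le1+\log_kn$. It also gives $D_j\le2d_j\le kd_j$, so that $\max(kd_j,n-D_j)\ge n/2$.

The variable $nW_j$ is thus a sum of
$$kd_j(n-D_j)\ge nd_{j+1}/2$$
independent exponential variables of mean one. A sum of $s$ such variables is below $s/2$ with probability at most $e^{-s/8}$. Therefore $\mathbb P[W_j<d_{j+1}/4]\le e^{-n/16}$, and a union bound over the levels proves Eq. (11). ∎

## References

[1] F. Gerbino, P. Le Doussal, G. Giachetti, A. De Luca, *A Dyson Brownian motion model for weak measurements in chaotic quantum systems*, arXiv:2401.00822.

[2] M. J. Gullans, D. A. Huse, Phys. Rev. X **10**, 041020 (2020).

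[3] L. Fidkowski, J. Haah, M. B. Hastings, Quantum **5**, 382 (2021).

[4] V. B. Bulchandani, S. L. Sondhi, J. T. Chalker, J. Stat. Phys. **191**, 55 (2024).

[5] A. De Luca, C. Liu, A. Nahum, T. Zhou, *Universality classes for purification in nonunitary quantum processes*, arXiv:2312.17744.

[6] F. Gerbino, D. Kim, G. Giachetti, A. De Luca, X. Turkeshi, *Universal purification dynamics in real non-unitary quantum processes*, arXiv:2603.10751.

[7] K. Jacobs, Phys. Rev. A **67**, 030301(R) (2003).

[8] J. Combes, H. M. Wiseman, K. Jacobs, A. J. O'Connor, Phys. Rev. A **82**, 022307 (2010).

[9] H. Li, A. Shabani, M. Sarovar, K. B. Whaley, Phys. Rev. A **87**, 032334 (2013).

[10] Y. Jiang, X. Wang, L. Martin, K. B. Whaley, Phys. Rev. A **102**, 022612 (2020).

[11] R. Ruskov, J. Combes, K. Mølmer, H. M. Wiseman, Phil. Trans. R. Soc. A **370**, 5291 (2012).

[12] J. Liu, Z. Wang, F. Li, D. Ma, *Efficiency-induced freezing in quantum-state purification*, arXiv:2607.07434.

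[13] H. Huang, Q. Zhao, X. Li, *Distinct feedback-strength requirements for quantum-state ensemble preparation under channel-equivalent monitoring*, arXiv:2609.31221.

[14] M. B. Hastings, Phys. Rev. A **76**, 032315 (2007).

[15] H. M. Wiseman, G. J. Milburn, Phys. Rev. Lett. **70**, 548 (1993).

[16] F. Ticozzi, L. Viola, IEEE Trans. Autom. Control **53**, 2048 (2008).

[17] S. Patnaik, S. Petrovic, G. Weiss, *Universal block tridiagonalization in B(H) and beyond*, in *The Mathematical Legacy of Victor Lomonosov* (De Gruyter, 2020).

[18] R. Lyons, Ann. Probab. **18**, 931 (1990).

[19] A. Fujiwara, H. Imai, J. Phys. A **41**, 255304 (2008).

[20] U. Haagerup, S. Thorbjørnsen, Ann. of Math. **162**, 711 (2005).

[21] C.-F. Chen, J. Garza-Vargas, R. van Handel, *A new approach to strong convergence II. The classical ensembles*, arXiv:2412.00593.

[22] A. Barchielli, M. Gregoratti, *Quantum Trajectories and Measurements in Continuous Time* (Springer, 2009).

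[23] R. Bhatia, *Matrix Analysis* (Springer, 1997), Chapter V.

[24] A. Frigerio, Commun. Math. Phys. **63**, 269 (1978).

[25] M. Fannes, Commun. Math. Phys. **31**, 291 (1973).

[26] M. Ledoux, *The Concentration of Measure Phenomenon* (American Mathematical Society, 2001).
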